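# Estimating Changing Concepts without a Double Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Ben-David and Kulkarni showed that a changing concept can be estimated from random examples if the legal concept sequences label a typical sample in few ways. We give a short proof of their theorem. It writes the number of labellings as a sum of indicators, conditions each indicator on a different part of the sample, and applies Markov's inequality. It needs no double sample, random permutation or Chernoff bound. The resulting inequality is stronger than the original, holds for every sample size, and can hold with equality. A variant of the argument gives their uniform convergence theorem for arbitrary targets, also in a stronger form.

**Keywords:** concept drift, estimation, uniform convergence, sample complexity, ε-nets

## 1. Introduction

We study a learner whose examples are labelled by a rule that varies with time. The labels might record, for instance, whether a machine accepts a part, while the machine's tolerance shifts with wear. Each rule is observed at only one point, so recovering the rules requires some restriction on the sequences that can occur. It is enough that these sequences label a typical sample in few ways. The purpose of this paper is to give a direct explanation of that fact.

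To be precise, let $x=(x_1,\dots,x_n)$ consist of independent draws from a distribution $P$, and let $x_i$ be labelled by a $\{0,1\}$-valued function $f_i$. The sequence $(f_1,\dots,f_n)$ lies in a class $F_n$, which produces $|F_{n|_x}|$ labellings of the sample. The main estimation result of Bartlett, Ben-David, and Kulkarni (2000, Theorem 2) concerns the event that some sequence in $F_n$ fits every label and yet has average error at least $\epsilon$. For $0<\epsilon<1$ and $n\ge 6/\epsilon$, they show that its probability is less than

$$2^{-n\epsilon/2+1}\,E|F_{n|_x}|^2 .$$

We show that, for every $n$, it is at most

$$2^{-n\epsilon}\,E|F_{n|_x}| .$$

The original proof uses the double sample method of Vapnik and Chervonenkis (1971), as developed by Haussler and Welzl (1987) and Blumer et al. (1989). A Chernoff bound replaces the true error by the error on a second sample, which accounts for the condition on $n$. The two samples are randomly interchanged, and a union bound is taken over the labellings of both, which accounts for the square. The extension to arbitrary targets also uses Bernstein's inequality and the triangle inequality for a metric of Haussler (1992).

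The method has been refined in several ways. Catoni (2004) treats independent examples with differing distributions, using exponential moments and exchangeability on an enlarged sample. Csikós and Mustafa (2020) present a proof without symmetrization for finite set systems, by Chernoff bounds and an induction over nested samples.

The shortest earlier argument we know is that of Portier (2026, Section 5.2, inequality (4)). It is written for a fixed concept, but adapts to sequences. It already gives the factor $2^{-n\epsilon}$, multiplied by the number of labellings of $2n$ points. After applying Markov's inequality, Portier introduces a second sample by Jensen's inequality, swaps the two samples at random, bounds a supremum by a sum over their joint labellings, and evaluates the contribution of each labelling. Our proof also uses Markov's inequality, but replaces the other four steps by a conditional probability and the expansion of a product. Labellings are only ever counted on $n$ points.

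Some of our ingredients are familiar from elsewhere. The idea that functions at a large distance force many labellings of a random sample underlies Dudley's (1978) packing bound. For arbitrary targets, we redraw coordinates at random, which is the usual noise operator on a product space (O'Donnell, 2014). The products that then arise are the capital processes used to estimate a single mean by betting (see Waudby-Smith & Ramdas, 2020). The step we have not found in earlier work is to average each labelling's indicator over its own choice of coordinates before summing.

Section 2 fixes notation. Section 3 proves the main theorem, states its extension to arbitrary targets, and gives consequences and a case of equality. The extension is proved in Appendix A. These two theorems can replace the originals in the applications that Bartlett et al. make to particular kinds of drift and to prediction, which we do not repeat.

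## 2. Basic notation

Let $P$ be a probability distribution on a measurable space $X$, let $F$ be a class of measurable functions from $X$ to $\{0,1\}$, and let $F_n\subseteq F^n$ be nonempty. Write $[n]=\{1,\dots,n\}$. The symbol $E$ denotes expectation over $x\sim P^n$, and $\log$ and $\ln$ have bases $2$ and $e$. The set of labellings of $x\in X^n$ is

$$F_{n|_x}=\{(g_1(x_1),\dots,g_n(x_n)):\bar g\in F_n\}.$$

A *target* is any sequence $\bar f=(f_1,\dots,f_n)$ of measurable $\{0,1\}$-valued functions. Given a target, we say that $\bar g$ *errs at $i$* on $x$ if $g_i(x_i)\ne f_i(x_i)$. With $d_P(f,g)=P\{f\neq g\}$, the true and empirical errors of $\bar g$ are

$$\bar d_P(\bar f,\bar g)=\frac1n\sum_{i=1}^n d_P(f_i,g_i),\qquad \hat d_x(\bar f,\bar g)=\frac1n\,|\{i: g_i(x_i)\ne f_i(x_i)\}|.$$

For $S\subseteq[n]$, define

$$A_S=\{x\in X^n:\text{some }\bar g\in F_n\text{ errs on }x\text{ at exactly the indices in }S\}.$$

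A labelling of $x$ is determined by the set of indices at which it differs from the target's labelling. Hence $|F_{n|_x}|=\sum_S 1_{A_S}(x)$, and

$$E|F_{n|_x}|=\sum_{S\subseteq[n]}P^n(A_S). \tag{1}$$

Like Bartlett et al., we assume that the events under discussion are measurable, as they are when $X$ or $F$ is countable. Some such assumption is needed even for a fixed concept (Blumer et al., 1989). Measurability in the completion of $P^n$ suffices, since in the proofs each $A_S$ may be replaced by a measurable superset of the same probability.

## 3. Sequence estimation

**Definition 1.** Suppose that a class $F_n$ of *legal sequences*, possibly depending on $P$, is given. An algorithm that maps $n$ labelled examples to a sequence $\bar g$ is *consistent* if, for every legal target, it returns a legal sequence that fits all the labels. It *$(\epsilon,\delta)$-estimates* $F_n$ if, for every $P$ and every legal target $\bar f$, the event $\bar d_P(\bar f,\bar g)\ge\epsilon$ has probability less than $\delta$.

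The main theorem bounds the failure probability of all consistent algorithms at once.

**Theorem 2.** *For every $n\ge1$, $\epsilon>0$, distribution $P$ and target $\bar f$,*

$$P^n\{x:\exists\,\bar g\in F_n\text{ with }\hat d_x(\bar f,\bar g)=0\text{ and }\bar d_P(\bar f,\bar g)\ge\epsilon\}\le 2^{-n\epsilon}\,E|F_{n|_x}|.$$

**Proof:** Let $q_S(x)$ be the conditional probability of $A_S$ given the coordinates outside $S$. That is, hold $x_i$ fixed for $i\notin S$ and integrate $1_{A_S}$ over the other coordinates. By Fubini's theorem and (1), the nonnegative function $W=\sum_S q_S$ has mean $E|F_{n|_x}|$.

Fix $x$ in the event of the theorem, let $\bar g$ witness this, and put $p_i=d_P(f_i,g_i)$. If the coordinates in $S$ are drawn afresh, $\bar g$ remains correct outside $S$, and it errs at every index in $S$ with probability $\prod_{i\in S}p_i$. When it does, the sample lies in $A_S$. Thus $q_S(x)\ge\prod_{i\in S}p_i$, and

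$$W(x)\ \ge\ \sum_{S\subseteq[n]}\ \prod_{i\in S}p_i\ =\ \prod_{i=1}^n(1+p_i)\ \ge\ 2^{n\epsilon}, \tag{2}$$

because $1+p\ge2^p$ on $[0,1]$ and $\sum_i p_i\ge n\epsilon$. Markov's inequality for $W$ completes the proof. □

The witness $\bar g$ is used only to bound $W$ at a single point, so it need not be chosen measurably.

Since $|F_{n|_x}|\ge1$, we have

$$1\le E|F_{n|_x}|\le\big(E|F_{n|_x}|\big)^2\le E\big(|F_{n|_x}|^2\big). \tag{3}$$

Also $2^{-n\epsilon}<2^{-n\epsilon/2+1}$. Theorem 2 of Bartlett et al. therefore follows with its strict inequality, whether the square is read inside or outside the expectation.

If the target is not legal, there may be no legal sequence that fits the labels. The next theorem compares true and empirical errors for all legal sequences. Its proof, in Appendix A, redraws each coordinate with a probability that depends on whether its index is in $S$.

**Theorem 3.** *For $a,b\ge 0$, write $d_\gamma(a,b)=|a-b|/(a+b+\gamma)$. For every $n\ge1$, $0<\alpha<1$, $\gamma>0$, distribution $P$ and target $\bar f$,*

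$$P^n\{x:\exists\,\bar g\in F_n\text{ with }d_\gamma(\hat d_x(\bar f,\bar g),\bar d_P(\bar f,\bar g))\ge\alpha\}\le 2\,E|F_{n|_x}|\,\exp\left(-\frac{n\gamma\alpha^2}{2}\right).$$

Theorem 3 of Bartlett et al. states that this probability is less than $4E|F_{n|_x}|^2\exp(-n\gamma\alpha^2/3)$ when $\gamma<1$ and $n\ge5/(\alpha^2\gamma)$. By (3), that statement follows as well.

Theorem 2 gives a sufficient condition for estimation. Its proof also gives a form of the classical ε-net theorem, in which the concept does not change.

**Corollary 4.** *Let $0<\epsilon,\delta<1$.*

1. *Every consistent algorithm $(\epsilon,\delta)$-estimates $F_n$, provided that for all $P$,*
$$n>\frac1\epsilon\left(\log E|F_{n|_x}|+\log\frac1\delta\right).$$
2. *Let $f\in F$, and let $F_{|x}=\{(g(x_1),\dots,g(x_n)):g\in F\}$. The probability that some $g\in F$ with $d_P(f,g)\ge\epsilon$ agrees with $f$ at $x_1,\dots,x_n$ is at most $(1+\epsilon)^{-n}E|F_{|x}|$.*

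**Proof:** The condition in the first part makes the bound of Theorem 2 less than $\delta$. For the second, take $F_n$ to be the constant sequences and $\bar f=(f,\dots,f)$. The product in (2) is then at least $(1+\epsilon)^n$, and we apply Markov's inequality at this level. □

Theorem 2 can hold with equality. Let $P$ be uniform on $[0,1]$, and let $F$ consist of the zero function and the indicators of the sets $[0,1]\setminus\{t\}$ for $t\in[0,1]$. Fix $1\le k<n$, let $F_n$ contain all sequences whose last $n-k$ functions are zero, and take the zero target. Every sample $x$ has exactly $2^k$ labellings. Choosing $g_i$ to be the indicator of $[0,1]\setminus\{x_i\}$ for $i\le k$ gives a legal sequence that fits the labels and has true error $k/n$. For $\epsilon=k/n$, both sides of the inequality are thus equal to $1$. In this generality, neither the base $2$ nor the leading constant $1$ can be improved.

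## Appendix A: Proof of Theorem 3

**Proof:** Fix $\lambda\in[-1,1]$. Given $S\subseteq[n]$ and $x\in X^n$, form a random sample $z$ by treating the coordinates independently, as follows. Replace $x_i$ by a fresh draw from $P$ with probability $(1+\lambda)/2$ if $i\in S$, and with probability $(1-\lambda)/2$ if $i\notin S$. Otherwise keep $x_i$. Define

$$q_{S,\lambda}(x)=\Pr(z\in A_S),\qquad W_\lambda=\sum_{S\subseteq[n]}q_{S,\lambda}.$$

(The proof of Theorem 2 used $\lambda=1$.) For each $S$, if $x$ has distribution $P^n$ then so does $z$. Hence $Eq_{S,\lambda}=P^n(A_S)$, and (1) gives $EW_\lambda=E|F_{n|_x}|$.

Now fix $x$ and $\bar g\in F_n$, and put $p_i=d_P(f_i,g_i)$ and $\ell_i=|f_i(x_i)-g_i(x_i)|$. For every $i$, let

$$u_i=\frac{1+\lambda}{2}\,p_i+\frac{1-\lambda}{2}\,\ell_i,\qquad v_i=\frac{1-\lambda}{2}\,(1-p_i)+\frac{1+\lambda}{2}\,(1-\ell_i).$$

On $z$, the sequence $\bar g$ errs at an index $i\in S$ with probability $u_i$, and is correct at an index $i\notin S$ with probability $v_i$. These $n$ events are independent, and together they put $z$ in $A_S$. Summing over $S$ gives

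$$W_\lambda(x)\ \ge\ \sum_{S\subseteq[n]}\ \prod_{i\in S}u_i\prod_{i\notin S}v_i\ =\ \prod_{i=1}^n(u_i+v_i)\ =\ \prod_{i=1}^n\big(1+\lambda(p_i-\ell_i)\big). \tag{4}$$

Suppose that $x$ is in the event of the theorem, with witness $\bar g$. Then $a=\hat d_x(\bar f,\bar g)$ and $b=\bar d_P(\bar f,\bar g)$ satisfy $|b-a|\ge\alpha(a+b+\gamma)$. Take $\lambda=\pm\alpha/2$, with the sign of $b-a$. We have $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, and $(p_i-\ell_i)^2\le p_i+\ell_i$. So (4) gives

$$\ln W_\lambda(x)\ \ge\ \frac{n\alpha}{2}\,|b-a|-\frac{n\alpha^2}{4}\,(a+b)\ \ge\ \frac{n\gamma\alpha^2}{2}.$$

Thus, on this event, at least one of $W_{\alpha/2}$ and $W_{-\alpha/2}$ is at least $\exp(n\gamma\alpha^2/2)$. Applying Markov's inequality to their sum, which has mean $2E|F_{n|_x}|$, proves the theorem. □
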